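# The optimal order of perturbed Newton-type methods for solving nonsmooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $x^*$ be a BD-regular solution of a Lipschitz system $F(x)=0$ in $n\ge2$ unknowns. Suppose that, at distance $e$ from $x^*$, the linearization remainder is $O(e^p)$, values of $F$ are computed with error $O(e^q)$, and an arbitrary matrix from the B-differential is computed with error $O(e^r)$, where $p,q>1$ and $r>0$ are finite. The perturbed generalized Newton method is known to have order $\min\{p,q,1+r\}$. We prove that no method has a higher worst-case order, even with memory, randomization and any fixed number of simultaneous evaluations per iteration. We also find the optimal order on two subclasses when sufficiently many simultaneous evaluations are allowed. For piecewise $C^1$ maps it is $\min\{p,q\}$. For gradients of strongly convex functions it is $\min\{p,q,\max\{1+r,(q+1)/2\}\}$, and the new exponent comes from a Newton method with a transposed difference matrix.

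**Keywords** Nonsmooth equations · Generalized Newton method · Perturbation · B-differential · Optimal order · Lower bound

**Mathematics Subject Classifications (2020)** 65H10 · 49M15 · 65Y20

## 1 Introduction

Let $F$ be a Lipschitz continuous map in $n$ variables, and let $x^*$ solve the square system

$$F(x)=0. \tag{1}$$

The generalized Newton method of Qi [14] replaces the Jacobian at $x^{(k)}$ by any matrix $V_k$ from the B-differential $\partial_BF(x^{(k)})$. When neither this matrix nor the function value is known exactly, the iteration becomes

$$(V_k+\tilde V_k)s^{(k)}=-\bigl[F(x^{(k)})+\tilde F(x^{(k)})\bigr],\qquad x^{(k+1)}=x^{(k)}+s^{(k)}. \tag{2}$$

For smooth equations, inexact and perturbed Newton iterations were studied by Dembo, Eisenstat and Steihaug [6], Cores and Tapia [5] and Cătinaș [3]. Martínez and Qi [8] treated inexact steps for semismooth equations. Śmietański [17] extended the perturbation theory to the nonsmooth case. His Lemma 10 concerns a linearization remainder $O(e^p)$ and perturbations $\tilde F=O(e^q)$ and $\tilde V=O(e^r)$, where $e=\|x-x^*\|$. It shows that (2) has order

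$$m=\min\{p,q,1+r\}.$$

This estimate describes one method, and it leaves open whether the same data could be used better. The term $1+r$ looks especially easy to improve, because for a smooth map accurate function values can replace an inaccurate Jacobian. There are also nonsmooth methods that save derivative information. Examples are the secant methods of Potra, Qi and Sun [13], the piecewise linear secant models of Griewank et al. [7], and the lazy Hessian updates of Alphonse, Dvurechensky and Sirotenko [1]. Their fast rates use additional structure or hypotheses. The classical bounds on the order of all methods, such as those of Brent, Winograd and Wolfe [2] and Woźniakowski [18], concern smooth maps and exact information.

We determine how far the order $m$ can be improved. For $n\ge2$ and finite exponents $p,q>1$ and $r>0$, the answer is as follows.

| Class of maps | Optimal worst-case order | Simultaneous evaluations that suffice |
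|---|---|---|
| all maps allowed in [17, Lemma 10] | $\min\{p,q,1+r\}$ | $1$ |
| gradients of strongly convex functions | $\min\{p,q,\max\{1+r,\frac{q+1}2\}\}$ | a number depending on $n$ and the conditioning |
| piecewise $C^1$ maps | $\min\{p,q\}$ | $n+1$ |

Each order is attained by a deterministic method. None can be exceeded by a randomized method with unlimited memory and any fixed number of simultaneous evaluations per iteration.

The first row says that (2) is optimal, however large the finite exponents $p$ and $q$ are. This remains true for planar maps that are infinitely differentiable away from the solution. The second row separates minimization from general equations. Its lower bound uses the freedom, present in [14, 17], that the matrix supplied to the method may be any element of the B-differential.

Several tools are borrowed. We average over random problems, as in Yao's principle [19] and the theory of noisy information [11]. The construction uses a weight of Pompeiu's type [12] and McShane's extension formula [9]. The method for piecewise smooth maps selects a piece by a lexicographic direction, an idea related to Nesterov's work [10]. The method for gradients uses the fact, familiar from Qi's C-differential [15], that the rows of a Newton matrix may come from different Jacobians.

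Section 2 describes the problems and methods. Section 3 proves the lower bounds and the optimality of (2). Section 4 treats piecewise smooth equations, and Section 5 treats optimization.

## 2 Preliminaries

Norms are Euclidean or induced by the Euclidean norm. The B-differential $\partial_BF(x)$ consists of all limits of Jacobians $F'(x_j)$, where $x_j\to x$ and $F$ is differentiable at $x_j$. The map is BD-regular at $x$ if all these matrices are nonsingular.

Fix $n\ge2$, finite exponents $p,q>1$ and $r>0$, and constants $K\ge2$ and $0<\varepsilon_0<1/2$. Put $\sigma=\min\{p,q\}$ and $D=\{x\in R^n:\|x\|<1/2\}$. The starting point is the origin. A *problem* consists of a map and an evaluation procedure satisfying the following two assumptions, in which $e=\|x-x^*\|$.

**Assumption A1** The map $F:D\to R^n$ has Lipschitz constant $K$ and a zero $x^*$ with $\|x^*\|\le\varepsilon_0$. For all $x\in D$ and $V\in\partial_BF(x)$,

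$$\|V^{-1}\|\le K,\qquad \|F(x)-V(x-x^*)\|\le Ke^p. \tag{3}$$

**Assumption A2** The $i$th evaluation, if made at $x\in D$, returns $F(x)+\tilde F_i(x)$ and $V(x)+\tilde V_i(x)$, where

$$V(x)\in\partial_BF(x),\qquad \|\tilde F_i(x)\|\le Ke^q,\qquad \|\tilde V_i(x)\|\le Ke^r. \tag{4}$$

The Borel functions $V,\tilde F_i,\tilde V_i$ are fixed before the computation starts.

**Remark** BD-regularity bounds $\|V^{-1}\|$ near $x^*$ [8, Proposition 1]. Thus A1 and A2 are the local hypotheses of [17, Lemma 10] after translation and scaling, except that the perturbations may also depend on the number of the evaluation. Our remainder exponent $p$ appears as $p+1$ in estimate (14) of [17].

In each iteration, a *method* chooses finitely many points, receives the evaluations at all of them, and produces an approximation $x^{(k)}$. Its choices are Borel functions of all earlier answers and of its own random numbers. It may know $n,p,q,r,K$ and $\varepsilon_0$. The number of evaluations in the first $k$ iterations is a prescribed number $N_k\ge1$ with

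$$\log N_k=O(m^k).$$

This includes every fixed number of evaluations per iteration. A fully sequential method is the case $N_k=k$.

The iterates have *order* $\tau>1$ if $\|x^{(k)}-x^*\|\le\exp(-c\tau^k)$ for some $c>0$ and all large $k$. A class of problems has *optimal order* $\tau^*$ if both of the following hold.

- (i) For sufficiently small $\varepsilon_0$, some deterministic method with a fixed number of evaluations per iteration has order $\tau^*$ on every problem in the class.
- (ii) For every $\varepsilon_0$ and every method, the class contains a problem on which, with probability one, the iterates have no order greater than $\tau^*$.

The letter $C$ and the $O$-notation denote constants depending only on the fixed parameters. By (3) and (4), a returned function value $f$ satisfies

$$e/(2K)\le\|f\|\le2Ke \tag{5}$$

when $e$ is sufficiently small.

**Proposition 1** (Śmietański [17], Lemma 10) *If $e=\|x^{(k)}-x^*\|$ is sufficiently small, then the step (2) is defined and $\|x^{(k+1)}-x^*\|\le6K^2e^m$.*

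Indeed, $\|(V_k+\tilde V_k)^{-1}\|\le2K$ for small $e$, and the three sources of error contribute at most $K(e^p+e^q+e^{1+r})$. For small $\varepsilon_0$, the method (2) therefore has order $m$ and computable error bounds.

## 3 Optimality of the perturbed generalized Newton method

It suffices to prove the lower bounds for $n=2$. A planar map $F$ extends to $(x',x'')\mapsto(F(x'),x'')$, with exact answers in the added coordinates. This preserves A1, A2 and each of the three classes, and a method for the extension gives a method for $F$.

We choose the problem at random. The aim is to show that the solution can be moved by a certain distance without making the answers already received much less likely.

Let $\mathcal L(\lambda)$ be the distribution on $(-2,2)$ with density proportional to $\exp(-\lambda|t|)$. It gives probability at most $\exp(-\lambda)$ to $|t|>1$. Let $\omega=(\omega_\alpha)$ be a countable vector of independent variables with

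$$\omega_\alpha\sim\mathcal L(\lambda_\alpha),\qquad \lambda_\alpha\ge1,\qquad \lambda_1=\lambda_2=1,\qquad \sum_\alpha\exp(-\lambda_\alpha)<\infty.$$

Call $\omega$ *admissible* if all its coordinates lie in $(-2,2)$. Each of our families assigns to an admissible $\omega$ a matrix field $V_\omega(x)$ and a map of the plane

$$G_\omega(y)=x^*_\omega+y+E_\omega(y),\qquad x^*_\omega=\tfrac{\varepsilon_0}3(\omega_1,\omega_2)^T. \tag{6}$$

Here $E_\omega(0)=0$, and $E_\omega$ has Lipschitz constant at most $1/10$. Hence $\Phi_\omega=G_\omega^{-1}$ exists and has Lipschitz constant at most $10/9$. The $i$th evaluation, at $x_i$, returns

$$y_i=\Phi_\omega(x_i)+\tfrac1{10}e_i^q\xi_i,\qquad B_i=V_\omega(x_i)+\tfrac1{10}e_i^r\Xi_i, \tag{7}$$

where $e_i=\|x_i-x^*_\omega\|$. The entries of the vector $\xi_i$ and the matrix $\Xi_i$ are further independent variables with distribution $\mathcal L(i)$.

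We say that an admissible $\omega$ *fits* the data $(x_i,y_i)_{i\le N}$ at scale $\delta$ if

- $\|y_i-\Phi_\omega(x_i)\|\le e_i^q/3$ for all $i$;
- any two of the points $x_i$, distinct or not, lie on a line at distance at least $\delta$ from $x^*_\omega$.

In this case $\delta\le e_i<1$ and $e_i/2\le\|y_i\|\le2e_i$.

**Assumption A3** A family satisfies A3 with exponent $\tau_0$ if the following holds for some $C$. Given a sufficiently small $\delta$, data $(x_i,y_i)_{i\le N}$ and a unit vector $v$, put

$$L=\log(1/\delta),\qquad M=C(NL)^C\delta^{-\tau_0}.$$

Then there is a finitely supported vector $\zeta$ with $\sum_\alpha\lambda_\alpha|\zeta_\alpha|\le M$ such that

$$x^*_{\omega+t\zeta}=x^*_\omega+tv, \tag{8}$$

$$\|\Phi_{\omega+t\zeta}(x_i)-\Phi_\omega(x_i)\|\le tMe_i^q,\qquad \|V_{\omega+t\zeta}(x_i)-V_\omega(x_i)\|\le tMe_i^r \tag{9}$$

for all $i\le N$, whenever $\omega$ fits the data at scale $\delta$, $t\ge0$, and $\omega+t\zeta$ is admissible. The vector $\zeta$ must not depend on $\omega$.

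**Lemma 2** *Suppose that a family satisfies A3 with exponent $\tau_0\ge m$. For every method, there is a choice of $\omega$ and $(\xi_i,\Xi_i)_{i\ge1}$ for which the iterates almost surely have no order greater than $\tau_0$.*

*Proof* First fix the random numbers of the method. Let $\tau>\tau_0$, $0<\eta<1$ and $\delta_k=\delta^{\tau^k}$, with $\delta$ small.

The answers of the first $k-1$ iterations determine $x_1,\dots,x_{N_k}$ and $x^{(k-1)}$. Draw a line through every two of these points, distinct or not, taking it horizontal if they coincide. Let $\mathcal E_k$ be the event that $x^*_\omega$ has distance at least $\delta_k$ from all these lines.

Let $\Omega_k$ be the event that all coordinates of $\omega$, and all entries of $\xi_i,\Xi_i$ with $i\le N_k$, have modulus at most $2-\eta$. Put $\Omega=\bigcap_k\Omega_k$. By the Borel–Cantelli lemma, almost surely only finitely many of the variables have modulus greater than $1$. Thus $P(\Omega)\to1$ as $\eta\to0$.

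Let $T$ be the list of answers of the first $k$ iterations. Given $\omega$, on the set where all $e_i>0$, it has the density

$$f(T,\omega)=c_k\prod_{i\le N_k}e_i^{-2q-4r}\exp\bigl(-i|\xi_i|_1-i|\Xi_i|_1\bigr).$$

Here $x_i$ is computed from $T$, the quantities $\xi_i,\Xi_i$ are computed from (7), and $|\cdot|_1$ is the sum of the moduli of the entries. We set $f=0$ if an entry lies outside $(-2,2)$ or some $e_i=0$.

Fix $T$ and one of the lines defining $\mathcal E_{k+1}$, with unit normal $v$. Let $\mathcal S$ be the set of $\omega$ for which $(T,\omega)$ satisfies $\mathcal E_k$ and $\Omega_k$, while $x^*_\omega$ is at distance less than $\delta_{k+1}$ from this line. All such $\omega$ fit the data at scale $\delta_k$. Take $\zeta$ and $M$ from A3, and put

$$t_0=\eta/(C'N_k^2M)$$

with a sufficiently large constant $C'$.

Let $\omega\in\mathcal S$ and $0\le t\le t_0$. Then $\omega+t\zeta$ is admissible. By (8), passing from $\omega$ to $\omega+t\zeta$ multiplies each $e_i$ by $1+O(t/\delta_k)=1+O(tM)$. By (9), it changes each entry of $\xi_i,\Xi_i$ by $O(tM)$. These entries stay in $(-2,2)$, and $\log f$ changes by $O(N_k^2tM)$. The joint density of the finitely many shifted coordinates of $\omega$ is multiplied by at least $\exp(-tM)$. If $\mu$ denotes the distribution of $\omega$, it follows that

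$$\int_{\mathcal S+t\zeta}f\,d\mu\ge\frac12\int_{\mathcal S}f\,d\mu.$$

By (8), the sets $\mathcal S+t\zeta$ for $t=0,2\delta_{k+1},4\delta_{k+1},\dots$ in $[0,t_0]$ are disjoint. Therefore

$$\int_{\mathcal S}f\,d\mu\le\frac{4\delta_{k+1}}{t_0}\int f\,d\mu.$$

Sum over the at most $(N_{k+1}+1)^2$ lines and integrate over $T$. This gives

$$P\bigl((\Omega_k\cap\mathcal E_k)\setminus\mathcal E_{k+1}\bigr)\le\frac C\eta\bigl(N_{k+1}\log(1/\delta_k)\bigr)^C\delta_k^{\tau-\tau_0}.$$

Since $\log N_{k+1}=O(\tau^k)$, the right side is at most $\delta_k^{(\tau-\tau_0)/2}$ for all $k$ when $\delta$ is small. Also $P(\mathcal E_1)\to1$ as $\delta\to0$. Hence $P(\Omega\setminus\bigcap_k\mathcal E_k)\to0$ as $\delta\to0$.

Now let $\eta\to0$. Almost surely there is a $\delta>0$ with $\|x^{(k)}-x^*_\omega\|\ge\delta^{\tau^{k+1}}$ for all $k$. Apply this to a sequence of values $\tau$ decreasing to $\tau_0$. The result holds for every choice of the method's random numbers, so Fubini's theorem finishes the proof. $\square$

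The first application shows that the exponents $p$ and $q$ cannot be exceeded in any of our classes.

**Theorem 3** *For every method there is a problem on which the iterates almost surely have no order greater than $\sigma$. Its map $F$ is continuously differentiable and is the gradient of a strongly convex function with modulus $1/2$.*

*Proof* Let $\chi$ be smooth, equal to $1$ for $\|y\|\le1/2$ and to $0$ for $\|y\|\ge1$. In (6), take

$$E_\omega=\nabla\psi,\qquad \psi(y)=c_0\sum_{j\ge1}2^{-j\sigma}\bigl(\chi(2^jy)-1\bigr)a_j^Ty.$$

The entries of $a_j$ are coordinates of $\omega$ with distribution $\mathcal L(j)$, and $c_0>0$ is a small constant.

The $j$th term vanishes for $\|y\|\le2^{-j-1}$ and has gradient $O(2^{-j\sigma})$. Its Hessian is $O(2^{-j(\sigma-1)})$ and vanishes for $\|y\|\ge2^{-j}$. Thus $\psi$ is of class $C^2$, and

$$\|\nabla\psi(y)\|\le Cc_0\|y\|^\sigma,\qquad \|\nabla^2\psi(y)\|\le Cc_0\min\{1,\|y\|^{\sigma-1}\}.$$

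For small $c_0$, the map $G_\omega$ has the form (6) and is the gradient of a convex function. Its inverse $\Phi_\omega$ is the gradient of the conjugate function, which is strongly convex with modulus at least $1/2$.

If $p\le q$, take $F=\Phi_\omega$ and $V_\omega=F'$. With $u=\Phi_\omega(x)$,

$$F(x)-F'(x)(x-x^*_\omega)=G_\omega'(u)^{-1}\bigl(\nabla^2\psi(u)u-\nabla\psi(u)\bigr)=O(c_0e^p).$$

If $q<p$, take $F(x)=x-x^*_\omega$ and $V_\omega=I$. The difference $\Phi_\omega(x)-F(x)=-\nabla\psi(u)=O(c_0e^q)$ is then part of the perturbation. In both cases A1 and A2 hold with $K=2$.

To check A3, take the least $j$ with $2^{-j}\le\delta/2$. Let $\zeta$ add $v$ to $x^*_\omega$ and $2^{j\sigma}v/c_0$ to $a_j$. This changes $G_\omega$ by $\nabla(\chi(2^jy)v^Ty)$, which vanishes near every $\Phi_\omega(x_i)$. The left sides of (9) are therefore zero, and $\sum\lambda_\alpha|\zeta_\alpha|\le CL\delta^{-\sigma}$. Lemma 2 applies with $\tau_0=\sigma$. $\square$

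For the exponent $1+r$ we use positively homogeneous maps that are irregular at all angular scales. We construct two families together: $\kappa=1$ gives general maps and $\kappa=2$ gives gradients.

Let $\mathbb T=R/2\pi\mathbb Z$, with circular distance $|\varphi-\varphi'|$, and let $\nu(\varphi)=(\cos\varphi,\sin\varphi)^T$. Choose a dense sequence $(\vartheta_l)$ in $\mathbb T$ and define

$$w(\varphi)=\Bigl(1+\sum_{l\ge1}2^{-l}\log\frac{\pi}{|\varphi-\vartheta_l|}\Bigr)^{-1}.$$

Then $0\le w\le1$, and $w(\varphi)\to0$ as $\varphi\to\vartheta_l$. For an arc $J$ we have $\int_Jw^{-1}\le|J|(2+\log(2\pi/|J|))$. The Cauchy–Schwarz inequality gives

$$\int_Jw\ge\frac{|J|}{2+\log(2\pi/|J|)}. \tag{10}$$

To a bounded measurable function $g$ on $\mathbb T$ we assign a function $H_g:\mathbb T\to R^2$.

- For $\kappa=1$, $g$ has values in $R^2$, and $H_g$ is the unique periodic solution of $H'+H=wg$.
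- For $\kappa=2$, $g$ is scalar, $h$ is the unique periodic solution of $h''-h=wg$, and $H_g=h\nu+\frac12h'\nu'$.

In both cases $H_g$ is the unique periodic solution of a system

$$H'=S(\varphi)H+w\,U(\varphi)g. \tag{11}$$

For $\kappa=1$, $S=-I$ and $U=I$. For $\kappa=2$, $S=\nu\nu'^T+\frac32\nu'\nu^T$ and $U=\frac12\nu'$.

Write $\hat H(\rho\nu(\varphi))=\rho H(\varphi)$ for the homogeneous extension of $H$. The periodic Green's functions and (11) give

$$\|H_g\|_\infty\le C\|g\|_{L^1},\qquad \operatorname{Lip}\hat H_g\le C\|g\|_\infty. \tag{12}$$

For $\kappa=2$, the map $\hat H_g$ is the gradient of $\frac12\rho^2h(\varphi)$.

Let $\mathcal D_j$ be the dyadic partition of $\mathbb T$ into $2^j$ equal arcs. The next lemma approximates prescribed values using few such arcs.

**Lemma 4** *Let $\bar H:\mathbb T\to R^2$ be bounded by $1$ and have Lipschitz constant $1$. Let $\varphi_1,\dots,\varphi_N\in\mathbb T$, $0<\varepsilon<1/2$ and $\Lambda=\log(1/\varepsilon)$. There is a function $g$ that is constant on each of at most $2N$ disjoint dyadic arcs of length at least $\varepsilon/12$, vanishes elsewhere, and satisfies*

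$$\|g\|_\infty\le CN\Lambda\varepsilon^{1-\kappa},\qquad \|g\|_{L^1}\le CN^2\Lambda,\qquad \|H_g(\varphi_i)-\bar H(\varphi_i)\|\le CN\varepsilon\quad(i\le N).$$

*Proof* If $N\varepsilon\ge1$, take $g=0$. Otherwise the points cut $\mathbb T$ into at most $N$ arcs, at least one of which has length at least $\varepsilon$. Call the arcs of length at least $\varepsilon$ gaps. Between consecutive gaps lies a cluster, which is a point or a closed arc of length at most $N\varepsilon$.

We construct $g$ together with a periodic solution $H$ of (11). We set $g=0$ on the clusters and require $H=\bar H$ at the first point of every cluster.

Let $[a,b]$ consist of a cluster and the following gap, whose length we call $\ell$. Then $b-a\le2N\ell$. The solution of $H'=SH$ with $H(a)=\bar H(a)$ differs from $\bar H(\varphi)$ by at most $C(\varphi-a)$. This gives the required accuracy on the cluster and a discrepancy $O(N\ell)$ at $b$.

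We remove this discrepancy by choosing $g$ in the gap. For $\kappa=1$, this amounts to prescribing $\int\exp(\varphi-b)wg\,d\varphi$. For $\kappa=2$, we have $(h'\pm h)'=\pm(h'\pm h)+wg$, so it amounts to prescribing the two integrals $\int\exp(\pm(b-\varphi))wg\,d\varphi$. In both cases the prescribed values are $O(N\ell)$.

Choose dyadic arcs $J_1,J_2$ of length at least $\ell/12$ in the first and last thirds of the gap. By (10), the numbers $W_l=\int_{J_l}w$ are at least $\ell/(C\Lambda)$. For $\kappa=1$, a constant of size $O(N\ell/W_1)=O(N\Lambda)$ on $J_1$ suffices. For $\kappa=2$, the system for the constants on $J_1$ and $J_2$ has a determinant of modulus

$$\int_{J_1}\!\int_{J_2}2\sinh(\varphi'-\varphi)\,w(\varphi)w(\varphi')\,d\varphi'\,d\varphi\ge\tfrac23\ell W_1W_2.$$

By Cramer's rule, the constant on $J_l$ is $O(N/W_l)=O(N\Lambda/\ell)$.

Thus $\|g\|\le CN\Lambda\ell^{1-\kappa}$ on the gap, which gives both bounds on $g$. The pieces of $H$ join to a periodic solution of (11), so $H=H_g$. $\square$

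Now define the two families. In (6), take

$$E_\omega=\hat H_{g_\omega},\qquad g_\omega=c_0\sum_{j\ge1}j^{-2}\sum_{J\in\mathcal D_j}a_J\mathbf 1_J.$$

For $J\in\mathcal D_j$, the entries of $a_J$ are coordinates of $\omega$ with distribution $\mathcal L(j)$. This is allowed because $\sum_j2^j\exp(-j)<\infty$. By (12), a small $c_0$ ensures that $\operatorname{Lip}E_\omega\le1/10$.

Put $F=\Phi_\omega$. This map is positively homogeneous about $x^*_\omega$. Euler's identity gives $F'(x)(x-x^*_\omega)=F(x)$ wherever $F$ is differentiable, and the identity passes to $\partial_BF(x)$ by taking limits. So A1 holds with $K=2$ and zero remainder. For $\kappa=2$, conjugation shows as before that $F$ is the gradient of a strongly convex function with modulus $1/2$.

It remains to choose the matrices. Write $H=H_{g_\omega}$ and put

$$A_\omega(\varphi)=I+H\nu^T+(SH)\nu'^T,\qquad V_\omega(x)=A_\omega(\arg F(x))^{-1},$$

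with $\arg0=0$. Since $w$ tends to zero at $\vartheta_l$, the function $H$ is differentiable there, with $H'=SH$. Hence $G_\omega$ has Jacobian $A_\omega(\vartheta_l)$ on the corresponding open ray, and $F$ has the inverse Jacobian on the image of this ray. By density and continuity, $\|A_\omega-I\|\le1/10$ everywhere, and $V_\omega(x)\in\partial_BF(x)$ for every $x$. Thus (7) satisfies A2.

**Lemma 5** *The family with $\kappa=1$ satisfies A3 with exponent $1+r$. The family with $\kappa=2$ satisfies A3 with exponent $\max\{1+r,(q+1)/2\}$.*

*Proof* We may assume that some $\omega$ fits the data. Write $y_i=\rho_i\nu(\varphi_i)$, so that $\delta/2\le\rho_i\le2$, and put $G^0=G_\omega-x^*_\omega$.

Fix $i$ and $l$. A line through $x_i$ and $x_l$ has distance at least $\delta$ from $x^*_\omega$. So there is a vector $z$ with

$$\|z\|\le1/\delta,\qquad z^T(x_i-x^*_\omega)=z^T(x_l-x^*_\omega)=1.$$

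Since $G^0(y_i)=x_i-x^*_\omega+O(\rho_i^q)$, homogeneity gives

$$z^TG^0(\nu(\varphi_i))=1/\rho_i+O(\rho_i^{q-1}/\delta).$$

Subtracting the same relation for $l$, we obtain

$$\Bigl|\frac1{\rho_i}-\frac1{\rho_l}\Bigr|\le\frac{C_1}\delta\bigl(|\varphi_i-\varphi_l|+\rho_i^{q-1}+\rho_l^{q-1}\bigr), \tag{13}$$

where $C_1$ does not depend on $\omega$. Define

$$\beta(\varphi)=\min_{l\le N}\Bigl\{\frac1{\rho_l}+\frac{C_1}\delta\bigl(|\varphi-\varphi_l|+\rho_l^{q-1}\bigr)\Bigr\}.$$

This function depends only on the data. Its size and Lipschitz constant are $O(1/\delta)$, and (13) gives $|\beta(\varphi_i)-1/\rho_i|\le C_1\rho_i^{q-1}/\delta$.

Put

$$\varepsilon=\delta^{(q-1)/\kappa},\qquad M_0=\varepsilon^{1-\kappa}/\delta.$$

Then $M_0=\delta^{-1}$ for $\kappa=1$, and $M_0=\delta^{-(q+1)/2}$ for $\kappa=2$. Lemma 4, applied to a multiple of $-\beta v$, gives a function $\bar g$ with

$$\|\bar g\|_\infty\le CNLM_0,\qquad \|\bar g\|_{L^1}\le CN^2L/\delta,\qquad \|H_{\bar g}(\varphi_i)+\beta(\varphi_i)v\|\le CN\varepsilon/\delta.$$

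Let $\zeta$ add $v$ to $x^*_\omega$ and $\bar g$ to $g_\omega$. Then (8) holds. The function $\bar g$ uses at most $2N$ arcs, all of level $j\le CL$, so

$$\sum_\alpha\lambda_\alpha|\zeta_\alpha|\le CN^2L^4M_0.$$

Moreover, $G_{\omega+t\zeta}=G_\omega+t\Gamma$, where $\Gamma=v+\hat H_{\bar g}$.

Now let $\omega$ be any parameter that fits the data. Since $\varepsilon/\delta=M_0\delta^{q-1}$,

$$\|\Gamma(y_i)\|=\rho_i\bigl\|v/\rho_i+H_{\bar g}(\varphi_i)\bigr\|\le C\rho_i(\rho_i^{q-1}+N\varepsilon)/\delta\le CNM_0e_i^q.$$

Put $u_i=\Phi_\omega(x_i)$ and $u_i^t=\Phi_{\omega+t\zeta}(x_i)$. From $\|u_i-y_i\|\le e_i^q$ and (12),

$$\|\Gamma(u_i)\|\le CNLM_0e_i^q. \tag{14}$$

We also have $G_{\omega+t\zeta}(u_i)-G_{\omega+t\zeta}(u_i^t)=t\Gamma(u_i)$, so

$$\|u_i^t-u_i\|\le2t\|\Gamma(u_i)\|. \tag{15}$$

These two estimates prove the first inequality in (9).

For the second inequality, (12) gives $\|H_{\bar g}\|_\infty\le CN^2L/\delta$. Hence $\|\Gamma(u_i)\|\le CN^2L\|u_i\|/\delta$. By (15), the arguments of $u_i^t$ and $u_i$ differ by $O(tN^2L/\delta)$. The function $A_\omega$ has Lipschitz constant $O(1)$, and $\|A_{\omega+t\zeta}-A_\omega\|_\infty\le Ct\|H_{\bar g}\|_\infty$. Therefore

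$$\|V_{\omega+t\zeta}(x_i)-V_\omega(x_i)\|\le CtN^2L/\delta\le CtN^2L\,\delta^{-1-r}e_i^r.\qquad\square$$

**Theorem 6** *The class of all problems satisfying A1 and A2 has optimal order $m=\min\{p,q,1+r\}$. This order is attained by (2), with one evaluation per iteration.*

*Proof* Proposition 1 gives the order $m$. If $m=\sigma$, Theorem 3 excludes higher orders. If $m=1+r$, use Lemmas 2 and 5 with $\kappa=1$. $\square$

The family with $\kappa=1$ uses a particular element of a large B-differential. The next result shows that this is not the cause of the bound in Theorem 6.

**Proposition 7** *For $n=2$, the lower bound in Theorem 6 holds for maps that are infinitely differentiable on $D\setminus\{x^*\}$.*

*Proof* The maps in Theorem 3 have this property, so let $m=1+r$. Replacing both $p$ and $q$ by their maximum makes the class smaller. We may therefore assume that $p=q$.

Take $\kappa=1$ and a smooth, compactly supported probability density $\chi$ on $R$. Replace $\hat H_g$ by

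$$H_g^\sharp(\rho\nu(\varphi))=\rho Q(\rho,\varphi),\qquad Q(\rho,\varphi)=\int H_g(\varphi-\rho^{q-1}a)\chi(a)\,da.$$

This map is smooth away from the origin. Suppose that $\|g\|_\infty\le1$. Differentiating $H_g$ once and placing any further derivatives on $\chi$, we find that

- $Q-H_g$ and $\rho\partial_\rho Q$ are $O(\min\{1,\rho^{q-1}\})$;
- $\partial_\varphi Q$, $\rho\partial_\rho\partial_\varphi Q$ and $(\rho\partial_\rho)^2Q$ are $O(1)$;
- $\partial_\varphi^2Q=O(\rho^{1-q})$.

For $\rho\ge1$, the bounds on radial derivatives follow by placing those derivatives on $\chi$. By linearity, $\operatorname{Lip}H_g^\sharp\le C\|g\|_\infty$ for every $g$. For $0<\|y\|\le3$ we also get

$$\|H_g^\sharp(y)-\hat H_g(y)\|+\|(H_g^\sharp)'(y)y-H_g^\sharp(y)\|\le C\|g\|_\infty\|y\|^q,\qquad \|(H_g^\sharp)''(y)\|\le C\|g\|_\infty\|y\|^{-q}.$$

Use $E_\omega=H^\sharp_{g_\omega}$, $F=\Phi_\omega$ and $V_\omega=F'$ away from $x^*_\omega$. For small $c_0$, A1 follows as in Theorem 3, and (7) satisfies A2.

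The smoothing changes values by $O(\|g\|_\infty\|y\|^q)$. Hence (13)–(15) remain valid, with the same construction of $\zeta$ and with $\Gamma=v+H^\sharp_{\bar g}$. Finally,

$$\|G'_{\omega+t\zeta}(u_i^t)-G'_\omega(u_i)\|\le t\operatorname{Lip}\Gamma+Ce_i^{-q}\|u_i^t-u_i\|\le CtNL/\delta.$$

The first inequality follows from the second derivative bound if $\|u_i^t-u_i\|\le\|u_i\|/2$. Otherwise it follows from the boundedness of the matrices. Thus A3 again holds with exponent $1+r$, and Lemma 2 applies. $\square$

**Remark** For deterministic methods, all the lower bounds also hold with perturbations that depend on $x$ alone. Against such perturbations, a repeated evaluation can be replaced by a stored answer and an unused evaluation at a new point. Apply the lower bound to this modified method. Then define the perturbations at the evaluated points from its run, and set them to zero elsewhere.

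## 4 Improvement for piecewise smooth equations

A map is piecewise $C^1$ if it is locally a continuous selection of finitely many $C^1$ maps. For such a map, differences can replace the perturbed matrix, provided that all their points lie in one cone on which the directional derivative at $x^*$ is linear. The following method arranges this without knowing the pieces.

**Theorem 8** *The class of problems satisfying A1 and A2 with piecewise $C^1$ maps has optimal order $\sigma=\min\{p,q\}$. It is attained with $n+1$ evaluations per iteration.*

*Proof* Theorem 3 excludes higher orders. To construct the method, let $F_0(v)=F'(x^*;v)$.

For almost every $t$, the derivative of $F(x^*+tv)$ belongs to $(\operatorname{conv}\partial_BF(x^*+tv))v$ [4, Section 2.6]. By (3), the derivative of $F(x^*+tv)/t$ has norm at most $Kt^{p-2}\|v\|^p$. Integration gives

$$\|F(x)-F_0(x-x^*)\|\le Ke^p/(p-1). \tag{16}$$

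The map $F_0$ is a continuous selection of finitely many linear maps from $\partial_BF(x^*)$ [16, Chapter 4]. For each pair of distinct linear maps, choose a hyperplane containing the kernel of their difference. On a ball that meets none of these hyperplanes, $F_0$ coincides with a single linear map.

For an integer $\ell\ge1$, put $v_\ell=(\ell,\ell^2,\dots,\ell^n)^T$ and $R_\ell=\|v_\ell\|+2$. Since $|a^Tv_\ell|\to\infty$ for every $a\ne0$, the closed ball of radius $2$ about $v_\ell$ misses all the hyperplanes for large $\ell$. Call such an $\ell$ *good*.

A *difference step* transforms a pair $(z,\delta)$ as follows. Obtain function values $f_0,\dots,f_n$ at the point $x_0=z+\delta v_\ell$ and at the $n$ points obtained from $x_0$ by adding $\delta$ to one coordinate. Let $B$ have columns $(f_j-f_0)/\delta$, and put

$$z^+=x_0-B^{-1}f_0,\qquad \delta^+=C_0R_\ell^{\sigma+1}\delta^\sigma.$$

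We use this step only when

$$C_0R_\ell^{\sigma+1}\delta^{\sigma-1}\le\tfrac12,\qquad R_\ell\delta\le\varepsilon_0. \tag{17}$$

These conditions are inherited by $\delta^+$.

Suppose that $\ell$ is good and $\|z-x^*\|\le\delta$. By (4) and (16), one matrix $V\in\partial_BF(x^*)$ satisfies $f_j=V(x_j-x^*)+O((R_\ell\delta)^\sigma)$ at all $n+1$ points $x_j$. Hence $B=V+O(R_\ell^\sigma\delta^{\sigma-1})$. If $C_0$ is large enough in terms of $n,p,q,K$, then $B$ is nonsingular and $\|z^+-x^*\|\le\delta^+$.

The method runs in phases $\ell=1,2,\dots$. In phase $\ell$, it continues the sequence (2) until its computable error bound $\delta$ satisfies (17). It stores this iterate and performs difference steps starting from it. The phase is abandoned if

$$B\text{ is singular},\qquad\text{or}\quad\|z^+\|>2\varepsilon_0,\qquad\text{or}\quad\|f_0\|>2KR_\ell\delta.$$

The next phase then resumes from the stored iterate.

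All evaluated points are within $4\varepsilon_0$ of $x^*$, so (5) applies for small $\varepsilon_0$. By induction, a phase with good $\ell$ is never abandoned. Thus some phase, good or not, continues forever. In that phase, the last test and (5) give $\|z-x^*\|\le(4K^2+1)R_\ell\delta$ at every step. The numbers $\delta$ tend to zero with order $\sigma$, and so do the errors. $\square$

## 5 Application in optimization

Suppose now that (1) is the optimality condition of a strongly convex minimization problem. Thus $F$ is a gradient, and

$$(F(x)-F(y))^T(x-y)\ge\|x-y\|^2/K\qquad(x,y\in D). \tag{18}$$

No piecewise smoothness is assumed. Difference quotients in different directions may then come from very different Jacobians. Because these Jacobians are symmetric, each quotient can still serve as a *row* of a Newton system.

**Lemma 9** *Let $F$ be a gradient satisfying A1. Let $\|x-x^*\|\le\delta$ and $0<h\le\delta$, and suppose that the closed ball of radius $h$ about $x$ lies in $D$. For every unit vector $v$,*

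$$\Bigl|\Bigl(\frac{F(x+hv)-F(x)}h\Bigr)^T(x-x^*)-F(x)^Tv\Bigr|\le K(2\delta)^p+2Kh.$$

*Proof* Consider the Lipschitz function $z\mapsto F(z)^T(x-x^*)-F(x)^Tz$ on this ball. Since $F'(z)$ is symmetric almost everywhere, its gradient is almost everywhere

$$F'(z)(x-x^*)-F(x)=\bigl[F'(z)(z-x^*)-F(z)\bigr]+F'(z)(x-z)+\bigl[F(z)-F(x)\bigr].$$

The norm of this vector is at most $K(2\delta)^p+2Kh$. This number is therefore a Lipschitz constant of the function on the ball. Compare its values at $x+hv$ and $x$. $\square$

Given $x$, a bound $\delta\ge\|x-x^*\|$ and unit vectors $v_1,\dots,v_b$, put

$$h=\delta^{(q+1)/2}.$$

Obtain function values $f_0$ at $x$ and $f_j$ at $x+hv_j$, and let $d_j=(f_j-f_0)/h$. The *transposed difference step* is $x^+=x+s$, where $s$ is the least-squares solution of

$$d_j^Ts=-f_0^Tv_j,\qquad j=1,\dots,b. \tag{19}$$

For coordinate directions, this is the usual difference Newton system with its matrix transposed. The perturbed matrices are not used.

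**Theorem 10** *Consider the problems satisfying A1 and A2 in which $F$ is a gradient with property (18).*

(i) *For sufficiently small $\varepsilon_0$ and $\delta$, the step (19) satisfies*

$$\|x^+-x^*\|\le C\delta^\gamma,\qquad \gamma=\min\{p,(q+1)/2\},$$

*for each of the following choices of directions:*

- (a) *the $v_j$ form a fixed finite $1/(4K^2)$-net of the unit sphere;*
- (b) *$b=n$, and the $v_j$ are chosen consecutively, with $v_j$ orthogonal to $d_1,\dots,d_{j-1}$.*

(ii) *The optimal order of this class is*

$$\max\{m,\gamma\}=\min\Bigl\{p,\;q,\;\max\Bigl\{1+r,\frac{q+1}2\Bigr\}\Bigr\}.$$

*It is attained with a number of evaluations per iteration that depends only on $n$ and $K$.*

*Proof* (i) By (4), each $d_j$ differs from the exact quotient by $O(\delta^q/h)=O(\delta^{(q-1)/2})$. For small $\delta$, the Lipschitz bound and (18) therefore give

$$\|d_j\|\le\tfrac32K,\qquad d_j^Tv_j\ge\frac3{4K}.$$

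By Lemma 9, the vector $x^*-x$ satisfies each equation in (19) up to an error

$$O(\delta^p+h+\delta^{q+1}/h+\delta^q)=O(\delta^\gamma).$$

It remains to bound from below the smallest singular value of the matrix with rows $d_j^T$.

In case (a), every unit vector $z$ is within $1/(4K^2)$ of some $v_j$, and then $d_j^Tz\ge3/(8K)$. In case (b), the distance of $d_j$ from the span of its predecessors is at least $d_j^Tv_j\ge3/(4K)$. The determinant thus has modulus at least $(3/(4K))^n$, and the rows are bounded. Both cases give the required bound.

(ii) In case (a), all evaluations can be made simultaneously. Start with $\delta=\varepsilon_0$, and after each step replace $\delta$ by $C\delta^\gamma$. The constant in (i) depends only on $n,p,q,K$, so this gives order $\gamma$ for small $\varepsilon_0$. The better of this method and (2) has order $\max\{m,\gamma\}$.

Theorem 3 excludes orders greater than $\sigma$. Lemmas 2 and 5 with $\kappa=2$ exclude orders greater than $\max\{1+r,(q+1)/2\}$. Since $(q+1)/2<q$, the smaller of these two bounds equals $\max\{m,\gamma\}$. $\square$

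**Remark**

- (i) In variant (b), one can evaluate $f_0$ first and take $\delta=2K\|f_0\|$. By (5), this gives $\|x^+-x^*\|\le C\|x-x^*\|^\gamma$ from $n+1$ consecutive gradient evaluations. For $p=2$ and $q\ge3$, it is a deterministic, quadratically convergent method that uses no Hessians.
- (ii) The gradients in the lower bound satisfy (3) with zero remainder. We do not claim that they are semismooth away from $x^*$, and we have not proved an analogue of Proposition 7 for them.

The three classes differ most clearly when one asks for order two with matrices too inaccurate for Proposition 1 to give it.

**Corollary 11** *Let $n\ge2$, $p\ge2$ and $0<r<1$, and allow any fixed number of simultaneous evaluations per iteration. Under A1 and A2, order two can be guaranteed locally*

- *for piecewise $C^1$ maps if and only if $q\ge2$;*
- *for gradients satisfying (18) if and only if $q\ge3$;*
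- *for general maps for no finite $q$.*

*Proof* Apply Theorems 8, 10 and 6, respectively. $\square$

## 6 Conclusions

Under the hypotheses of the perturbation lemma in [17], with $n\ge2$ and finite exponents, the perturbed generalized Newton method has the highest possible worst-case order. Memory, randomization and a fixed number of simultaneous evaluations cannot compensate for the error in its matrices. Piecewise smoothness removes the effect of this error on the order. For gradients of strongly convex functions it can be removed only up to the exponent $(q+1)/2$.

Two cases are not settled here. For the two subclasses, we have not determined the optimal order with a prescribed small number of evaluations per iteration. Our lower bounds also use a nonzero perturbation of the function values, so they do not cover exact values.
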